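\documentclass[10pt,a4paper]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\title{A short proof of structure preservation for Gauss--Legendre collocation of
port-Hamiltonian descriptor systems with quadratic Hamiltonian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\td}{\mathrm{d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\im}{im}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\maketitle

\begin{abstract}
Mehrmann and Morandin showed that, for a finite-dimensional port-Hamiltonian descriptor
system with quadratic Hamiltonian, every solution of the Gauss--Legendre collocation
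equations satisfies an exact power balance and a dissipation inequality.
We prove this directly from the definition of the nodes, by factoring one scalar
polynomial and integrating by parts.
No Dirac structure, identity between Runge--Kutta coefficients or theorem on Gaussian
quadrature is invoked.
We also give brief proofs of the accompanying continuous-time results, with a correction
to the flow space of the Dirac structure.
Two examples show that the discretization theorem in turn implies the exactness of
Gauss--Legendre quadrature and the positivity of its weights.
\end{abstract}

\section{Introduction}

In a port-Hamiltonian (pH) model \cite{SchJ14}, the stored energy changes at a rate equal
to the power supplied through the ports minus the power dissipated inside.
Models assembled from components usually contain algebraic constraints as well, which leads
to pH descriptor systems (pHDAEs).
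A time discretization of such a system should keep the energy balance, so that a passive
component remains passive in a simulation.

For explicit lossless pH systems with quadratic energy, Kotyczka and Lef\`evre
\cite{KotL18,KotL19} showed that Gauss--Legendre collocation has this property.
The proof in \cite[Section~4.1]{KotL19} expands the energy increment and uses Cooper's
condition \cite{Coo87} on the Runge--Kutta coefficients.
Mehrmann and Morandin \cite[Section~3.3]{MehM19} extended the result to pHDAEs with
quadratic Hamiltonian, allowing dissipation, nonlinear coefficients and any number of
equations.
This unnumbered statement gives \cite{MehM19} its title, and we regard it as the main
theorem of that paper.
Its proof, presented again in \cite[Section~9]{MehU22}, obtains the balance at the nodes
from a discretized Dirac structure, and then quotes the exactness of Gaussian quadrature
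and the sign of its weights.
The latter argument goes back to Wanner \cite{Wan76}; see also
\cite[Section~IV.2.1]{HaiLW06}.
For ordinary differential equations, McLachlan and Stern \cite{McLS21} reduce balances of
this kind to the conservation of quadratic invariants.
Exact balances for general Hamiltonians have been obtained with other schemes
\cite{GieKT24,KinMS25}.

Here we prove the main theorem of \cite{MehM19}, stated as Theorem~\ref{thm:main} below,
without either the Dirac structure or the quadrature theorems.
The point is to leave open how the supplied and the dissipated power are interpolated
between the $s$ nodes.
For \emph{any} interpolants of degree less than $2s$, the residual of the power balance is
the Legendre polynomial times a polynomial of lower degree, so its integral is zero.
The summed balance, the integral balance and the dissipation inequality are this one
identity for different interpolants.

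The ingredients are classical.
The degree count is Wanner's, division by the Legendre polynomial is Jacobi's approach to
Gaussian quadrature, and squared Lagrange polynomials are the usual means, associated with
Stieltjes, of proving its weights positive; see \cite{Gau81} for the history.
What we contribute is a shorter arrangement, in which these ideas act once, on the power
residual itself.
A reader who takes Gaussian quadrature for granted will gain mainly the removal of the
geometric layer.
However, the quoted quadrature facts are themselves special cases of the theorem
(Section~\ref{sec:examples}), so their proofs count towards the length of any
self-contained argument.

Section~\ref{sec:systems} recalls pHDAEs and, for completeness, proves the three numbered
theorems of \cite{MehM19}, the third in corrected form.
Section~\ref{sec:disc} treats collocation, and Section~\ref{sec:examples} contains the
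examples.
The main proof is in Section~\ref{ssec:quadratic}; apart from definitions, it depends only
on the one-line computation in Theorem~\ref{thm:pbe}.

\section{Port-Hamiltonian descriptor systems}\label{sec:systems}

\subsection{Formulation}

Let $\mathbb I\subseteq\R$ be an interval, let $\mc X\subseteq\R^n$ be the state space, and
set $\mc S=\mathbb I\times\mc X$.
State spaces are taken to be open, so that derivatives have their usual meaning.

\begin{definition}[pHDAE, \cite{MehM19}]
A \emph{pHDAE} with Hamiltonian $\mc H\in\mc C^1(\mc S,\R)$ is a system
\begin{equation}\label{eq:phdae}
  \bmat{E\dot x+r\\ -y}=(\Gamma-W)w,\qquad w:=\bmat{z\\ u},
\end{equation}
with state $x\in\mc X$ and input and output $u,y\in\R^m$.
The coefficients $E\in\R^{\ell,n}$, $r,z\in\R^\ell$ and $\Gamma,W\in\R^{\ell+m,\ell+m}$
depend continuously on $(t,x)\in\mc S$ and satisfy
\begin{equation}\label{eq:structure}
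  \Gamma=-\Gamma^T,\qquad W=W^T\geq0,\qquad
  \partial_x\mc H=E^Tz,\qquad \partial_t\mc H=z^Tr.
\end{equation}
\end{definition}

The partition $\Gamma=\bmat{J&B\\-B^T&N}$, $W=\bmat{R&P\\P^T&S}$ turns \eqref{eq:phdae}
into the familiar equations
\[
  E\dot x+r=(J-R)z+(B-P)u,\qquad y=(B+P)^Tz+(S-N)u.
\]

\subsection{Properties}

\subsubsection{Dissipation inequality}

The computation behind \cite[Theorem~1]{MehM19} involves only one instant of time.
Stated in this way, it applies to exact solutions and to collocation polynomials alike.

\begin{theorem}[power balance]\label{thm:pbe}
If a $\mc C^1$ curve $x$ satisfies \eqref{eq:phdae} at a time $t$, for some $u,y\in\R^m$,
then at that time
\begin{equation}\label{eq:pbe}
  \frac{\td}{\td t}\mc H(t,x(t))=y^Tu-w^TWw.
\end{equation}
If \eqref{eq:phdae} holds throughout $[a,b]$ and $y^Tu$ is integrable, then
$\mc H(b,x(b))-\mc H(a,x(a))\leq\int_a^by^Tu\,\td t$.
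\end{theorem}

\begin{proof}
Multiplying \eqref{eq:phdae} by $w^T$ gives $z^T(E\dot x+r)-y^Tu=-w^TWw$, and the first
term is $\frac{\td}{\td t}\mc H$ by \eqref{eq:structure}.
For the inequality, integrate and use $W\geq0$.
\end{proof}

\subsubsection{Variable transformations}

The two gradient conditions in \eqref{eq:structure} say that $D\mc H=z^T[\,r\;\;E\,]$,
where $D$ is the Jacobian with respect to $(t,x)$.
This reduces \cite[Theorem~2]{MehM19} to the chain rule and a congruence.

\begin{theorem}\label{thm:trans}
Let $\hat{\mc S}=\mathbb I\times\hat{\mc X}$, let $\varphi\in\mc C^1(\hat{\mc S},\mc X)$ be
a local diffeomorphism in its second argument, and let
$U\in\mc C(\hat{\mc S},\R^{\ell,\ell})$ be pointwise invertible.
Put $\Phi(t,\hat x)=(t,\varphi(t,\hat x))$ and $V=\diag(U,I_m)$.
With the original coefficients evaluated at $\Phi$, the data
\[
  [\,\hat r\;\;\hat E\,]=U^T[\,r\;\;E\,]D\Phi,\qquad \hat z=U^{-1}z,\qquad
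  \hat\Gamma=V^T\Gamma V,\qquad \hat W=V^TWV
\]
define a pHDAE with Hamiltonian $\hat{\mc H}=\mc H\circ\Phi$.
A triple $(\hat x,u,y)$ with $\hat x\in\mc C^1$ solves it if and only if
$(\varphi(\cdot,\hat x),u,y)$ solves \eqref{eq:phdae}.
If every $\varphi(t,\cdot)$ is a global diffeomorphism, this is a bijection between the
solutions of the two systems.
\end{theorem}

\begin{proof}
Congruence preserves the conditions on $\Gamma$ and $W$, and
$D\hat{\mc H}=z^T[\,r\;\;E\,]D\Phi=\hat z^T[\,\hat r\;\;\hat E\,]$.
For $x=\varphi(\cdot,\hat x)$ we have $\hat E\dot{\hat x}+\hat r=U^T(E\dot x+r)$ and
$V\hat w=w$, so the new equation is \eqref{eq:phdae} multiplied by the invertible matrix
$V^T$.
In the global case $\Phi$ is bijective with invertible Jacobian.
Hence $\Phi^{-1}$ is $\mc C^1$, and each $\mc C^1$ curve $x$ comes from exactly one
$\mc C^1$ curve $\hat x$.
\end{proof}

\subsection{Dirac structure}

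A subspace of $\R^k\times\R^k$ is a \emph{linear Dirac structure} if it equals its
orthogonal complement for the form $((f,e),(f',e'))\mapsto e^Tf'+e'^Tf$.
A \emph{Dirac structure} over $\mc S\times\R^k$ is a subbundle of
$\mc S\times\R^k\times\R^k$ whose fibers have this property.
Graphs of skew-symmetric maps are the standard example \cite{SchJ14}, and the following
construction from \cite[Theorem~3]{MehM19} is of this kind.

\begin{theorem}\label{thm:dirac}
Let $f=(f_s,f_p,f_d)$ and $e=(e_s,e_p,e_d)$ range over
$\R^\ell\times\R^m\times\R^{\ell+m}$.
The fibers
\[
  \mc D_{t,x}=\{(f,e):f+K(t,x)e=0\},\qquad K:=\bmat{\Gamma&I_{\ell+m}\\-I_{\ell+m}&0},
\]
form a Dirac structure.
At each instant, \eqref{eq:phdae} holds if and only if there is $(f,e)\in\mc D_{t,x}$ with
\begin{equation}\label{eq:ports}
  f_s=-(E\dot x+r),\quad e_s=z,\quad f_p=y,\quad e_p=u,\quad e_d=-Wf_d.
\end{equation}
In that case $f_d=w$, and the identity $e^Tf=0$ is the power balance \eqref{eq:pbe}.
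\end{theorem}

\begin{proof}
The graph of a continuous matrix function is a subbundle.
As $K=-K^T$, the pairing of $(-Ke,e)$ with $(f',e')$ is $e^T(f'+Ke')$, which vanishes for
all $e$ exactly when $(f',e')\in\mc D_{t,x}$.
Under \eqref{eq:ports}, the second block row of $f+Ke=0$ reads $f_d=w$, and the first is
then \eqref{eq:phdae}.
Finally, $e^Tf=-\frac{\td}{\td t}\mc H+y^Tu-w^TWw$.
\end{proof}

\begin{remark}\label{rem:fiber}
In \cite[Theorem~3]{MehM19} the storage flows are confined to $\im E$, although the matrix
$K$ acts on storage efforts in $\R^\ell$.
The two choices agree when $E$ has full row rank.
In general the smaller fiber loses the equivalence with \eqref{eq:phdae}, as
Section~\ref{ssec:resistor} shows.
\end{remark}

\section{Time discretization}\label{sec:disc}

\subsection{Collocation methods for DAEs}

Fix a step $[t_0,t_f]\subseteq\mathbb I$ of length $h>0$, and $s\geq1$ distinct nodes
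$t_i=t_0+h\gamma_i$ with $\gamma_i\in[0,1]$.
From now on, integrals are over $[t_0,t_f]$ and sums are over $i=1,\dots,s$.
The Lagrange polynomials and the weights of the method are defined by
\[
  L_i(t):=\prod_{j\neq i}\frac{t-t_j}{t_i-t_j},\qquad h\beta_i:=\int L_i.
\]
A \emph{collocation solution} with initial value $x_0$ consists of a polynomial $\tilde x$
of degree at most $s$ and vectors $u_i,y_i\in\R^m$, such that $\tilde x(t_0)=x_0$,
$\tilde x(t_i)\in\mc X$, and $(\tilde x,u_i,y_i)$ satisfies \eqref{eq:phdae} at $t_i$ for
each $i$.
The next state is $\tilde x(t_f)$.
The $u_i$ may come from a prescribed signal or from a feedback law.
As in \cite{MehM19}, we study a given collocation solution, and make no claim about
existence or uniqueness.

Let $w_i$ and $W_i$ be the values of $w$ and $W$ at the $i$-th node.
We write $\tilde u$, $\tilde y$, $\tilde f_d$, $\tilde e_d$ for the polynomials of degree
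less than $s$ that take the values $u_i$, $y_i$, $f_d^i:=w_i$, $e_d^i:=-W_iw_i$ at $t_i$.
The stored energy, the supplied power and the dissipated power are
\[
  H(t):=\mc H(t,\tilde x(t)),\qquad \sigma_i:=y_i^Tu_i,\qquad
  \delta_i:=-(e_d^i)^Tf_d^i=w_i^TW_iw_i\geq0.
\]
Theorem~\ref{thm:pbe}, applied at the nodes, says that
\begin{equation}\label{eq:nodes}
  \dot H(t_i)=\sigma_i-\delta_i,\qquad i=1,\dots,s.
\end{equation}
Applying Theorem~\ref{thm:dirac} at the nodes would likewise give the discrete Dirac
structure of \cite[Section~3.2]{MehM19}, but we do not need it.

\subsection{The quadratic Hamiltonian case}\label{ssec:quadratic}

The \emph{Gauss--Legendre nodes} are the zeros of the polynomial $v^{(s)}$ of degree $s$,
where
\[
  v(t):=(t-t_0)^s(t-t_f)^s.
\]
Since $v,\dot v,\dots,v^{(s-1)}$ vanish at $t_0$ and $t_f$, Rolle's theorem gives $s$
distinct zeros in $(t_0,t_f)$.

\begin{theorem}[Mehrmann--Morandin]\label{thm:main}
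Consider a pHDAE \eqref{eq:phdae} whose Hamiltonian is a polynomial of degree at most two
in $(t,x)$.
Every collocation solution at the Gauss--Legendre nodes satisfies
\begin{equation}\label{eq:terms}
  h\sum\beta_i\sigma_i=\int\tilde y^T\tilde u,\qquad
  h\sum\beta_i\delta_i=-\int\tilde e_d^T\tilde f_d\geq0,
\end{equation}
the discrete power balance
\begin{equation}\label{eq:balance}
  H(t_f)-H(t_0)=h\sum\beta_i(\sigma_i-\delta_i)
  =\int\big(\tilde y^T\tilde u+\tilde e_d^T\tilde f_d\big),
\end{equation}
and hence the discrete dissipation inequality
\[
  H(t_f)-H(t_0)\leq h\sum\beta_i\,y_i^Tu_i=\int\tilde y^T\tilde u.
\]
\end{theorem}

\begin{proof}
Let $\sigma$ and $\delta$ be any polynomials of degree less than $2s$ with
$\sigma(t_i)=\sigma_i$ and $\delta(t_i)=\delta_i$.
Since $\deg H\leq2s$, the residual $\dot H-\sigma+\delta$ has degree less than $2s$.
By \eqref{eq:nodes} it vanishes at the nodes, so it equals $v^{(s)}q$ with $\deg q<s$.
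Integrating by parts $s$ times, with no boundary terms, we get
\begin{equation}\label{eq:key}
  H(t_f)-H(t_0)-\int\sigma+\int\delta=\int v^{(s)}q=(-1)^s\int v\,q^{(s)}=0.
\end{equation}
As $\sigma$ and $\delta$ can be varied separately, neither $\int\sigma$ nor $\int\delta$
depends on the choice.
Comparing the choices
\[
  \sigma\in\Big\{\sum\sigma_iL_i,\;\;\tilde y^T\tilde u\Big\},\qquad
  \delta\in\Big\{\sum\delta_iL_i,\;\;-\tilde e_d^T\tilde f_d,\;\;\sum\delta_iL_i^2\Big\},
\]
of which the last is nonnegative, gives \eqref{eq:terms}, and \eqref{eq:key} becomes
\eqref{eq:balance}.
\end{proof}

\begin{remark}
The statement in \cite[Section~3.3]{MehM19} is the case
$\mc H=\frac12x^TQx+b^Tx+c$.
No condition is placed on the sign or rank of $Q$, on the shape or rank of $E$, on the
index, or on $h$.
The coefficients may depend nonlinearly on $(t,x)$.
They are evaluated only at the nodes and the polynomial $\mc H$ is defined everywhere, so
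$\tilde x$ may even leave $\mc X$ at other times.
\end{remark}

\subsection{General Hamiltonians and nodes}

The approximate balance of \cite[Section~3.2]{MehM19} also follows from \eqref{eq:nodes}.
The argument is the usual quadrature estimate, for which we claim no simplification.
Fix the $\gamma_i$, suppose that $\tilde x$ stays in $\mc X$, and put
$\err(g):=\int g-h\sum\beta_ig(t_i)$.
Then
\begin{gather*}
  H(t_f)-H(t_0)=h\sum\beta_i(\sigma_i-\delta_i)+\err(\dot H),\\
  \int\tilde y^T\tilde u=h\sum\beta_i\sigma_i+\err(\tilde y^T\tilde u),\qquad
  \int\tilde e_d^T\tilde f_d=-h\sum\beta_i\delta_i+\err(\tilde e_d^T\tilde f_d).
\end{gather*}
Let $\err$ vanish on polynomials of degree at most $p$.
For $0\leq k\leq p+1$ and $g\in\mc C^k$, subtracting the Taylor terms of order less than
$k$ at $t_0$ gives
\[
  |\err(g)|\leq\Big(1+\sum|\beta_i|\Big)\frac{h^{k+1}}{k!}\max_{[t_0,t_f]}|g^{(k)}|.
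\]
The three errors are therefore $\mc O(h^{p+1})$, provided that the $p$-th derivatives of
$\dot H$, $\tilde y^T\tilde u$ and $\tilde e_d^T\tilde f_d$ are continuous and bounded
independently of $h$.
A regularity assumption of this kind is implicit in \cite{MehM19}.
Without it, the last two errors still vanish if $p\geq2s-2$, and
$h\sum\beta_i\delta_i\geq0$ whenever all $\beta_i\geq0$.

\section{Examples}\label{sec:examples}

\subsection{Two integrators}

Let $n=\ell=m=2$ and consider
\[
  \dot x=u,\qquad y=\nabla\mc H(x),\qquad \mc H(x)=x_1x_2.
\]
This is a pHDAE with $E=B=I_2$, $z=\nabla\mc H$, and $r,J,N,W$ all zero.
For integers $0\leq a,b\leq s$, the polynomial $\tilde x=(t^a,t^b)$ is a collocation
solution for the input $u=\dot{\tilde x}$, and $H=t^{a+b}$.
The first equality in \eqref{eq:balance} states that $\err(\dot H)=0$.
Thus Theorem~\ref{thm:main} contains the exactness of Gauss--Legendre quadrature up to
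degree $2s-1$.

The example also recovers the known fact that no other nodes will do; compare
\cite[Section~4.1]{KotL19}.
Indeed, if \eqref{eq:balance} holds for these solutions with some set of $s$ nodes, then
the rule is exact up to degree $2s-1$, so $\prod_i(t-t_i)$ is orthogonal to all polynomials
of degree less than $s$.
Its difference from the monic multiple of $v^{(s)}$ has degree less than $s$, hence is
orthogonal to itself and vanishes.

\subsection{A resistor}\label{ssec:resistor}

Let $n=\ell=m=1$ and consider
\[
  0=-x+u,\qquad y=x,\qquad \mc H=0,
\]
with $z=x$, $R=B=1$, and $E,r,J,N,P,S$ all zero.
The values $u_i=y_i$ can be chosen freely.
For $\tilde u=\tilde y=L_j$, the first identity in \eqref{eq:terms} reads
$h\beta_j=\int L_j^2>0$.
Thus Theorem~\ref{thm:main} also contains the positivity of the Gauss--Legendre weights.

The same system justifies Remark~\ref{rem:fiber}.
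Here $W=\diag(1,0)$, so with $e_d=-Wf_d$ and $f_p=y$ the port row of $f+Ke=0$ reads
$y=e_s$.
If the storage fiber were $\im E=\{0\}$, its dual would be trivial as well.
This would force $y=0$ and exclude the solution $x=u=y=1$.

\section{Conclusions}

For a pHDAE with quadratic Hamiltonian, structure preservation by Gauss--Legendre
collocation comes down to the identity \eqref{eq:key}.
The pH structure makes the power residual vanish at the nodes, the quadratic Hamiltonian
bounds its degree, and the definition of the nodes makes its integral zero.
Both forms of the discrete power balance, and the sign of the dissipation, then follow by
choosing the interpolants.
The Dirac structure provides a geometric interpretation of the scheme, but the proof does
not depend on it.

\end{document}
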